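# Generic Local Quadratic Convergence of a Dual Algorithm with Arbitrary Closed Rigid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's dual algorithm alternates a constraint step with a Kuhn–Tucker step, while the iterates stay in a rigid constraint set. Its quadratic convergence is known for smooth or polyhedral sets, under independence and second-order hypotheses. We modify both steps so that they apply to any closed set and any lower semicontinuous cost; the remaining constraints are equations with locally Lipschitz Jacobian. For almost every linear perturbation of the cost and shift of the equations, the primal iterates converge locally and quadratically at every local minimizer that satisfies the Kuhn–Tucker condition in proximal form. The subproblems are assumed to be solved exactly on a small neighborhood, with two fixed parameters sufficiently large. For an individual problem, the same rate holds under a primal-dual quadratic growth condition. This condition is weaker than Hager's hypotheses and allows nonunique multipliers.

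**Key Words.** Multiplier methods, rigid constraints, nonsmooth optimization, generic properties, quadratic convergence.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad \text{s.t. } h(x)=0,\qquad x\in\Omega. \tag{1}$$

Throughout, $\Omega\subset R^n$ is closed, $f:\Omega\to R$ is lower semicontinuous, and $h:R^n\to R^m$ has a locally Lipschitz Jacobian $\nabla h$. The constraint $x\in\Omega$ is rigid, in the sense that every iterate satisfies it. Norms are Euclidean, and $c$ is a generic constant. The ordinary and augmented Lagrangians are

$$L(\lambda,x)=f(x)+\lambda^Th(x),\qquad L_p(\lambda,x)=L(\lambda,x)+p|h(x)|^2 .$$

We say that a feasible point $x^*$ satisfies the *Kuhn–Tucker condition* if there are $\lambda^*\in R^m$ and $M_0\ge0$ such that

$$L(\lambda^*,x)+M_0|x-x^*|^2\ge f(x^*),\qquad\text{for all } x\in\Omega \text{ near } x^*. \tag{2}$$

This is the proximal form of the usual condition. When $\nabla f$ is Lipschitz and $\Omega$ is convex, it says that $-\nabla_xL(\lambda^*,x^*)$ is normal to $\Omega$. When $\nabla f$ is Lipschitz and $\Omega$ is defined by $C^2$ equations and inequalities, it holds at every classical Kuhn–Tucker point.

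In Ref. 1, which builds on Ref. 2, Hager studies an iteration with two parts:

**Step 1. Constraint Step.** Reduce $|h|$ by one or more Newton iterations within $\Omega$.

**Step 2. Kuhn–Tucker Step.** One or more times, estimate the multiplier and minimize an augmented Lagrangian over $\Omega$, subject to linearized equations.

His main local result (Ref. 1, Corollary 5.1) is the estimate

$$|x_{k+1}-x^*|\le c|x_k-x^*|^2, \tag{3}$$

however many inner iterations are taken in either step. It assumes that $\Omega=\{x:g(x)=0\}$, that $f,g,h$ are $C^2$, that all the constraint gradients are independent, and that second-order sufficiency holds. Inequalities are handled by squared slacks, for which the last assumption forces strict complementarity.

We obtain (3), for modified versions of the two steps, without assuming any structure for $\Omega$ or any smoothness for $f$. Theorem 5.1 does so under a growth condition that involves only function values. Theorem 6.1 then shows that this condition almost always holds. More precisely, consider the family

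$$\min f(x)-v^Tx,\quad\text{s.t. } h(x)-z=0,\qquad x\in\Omega. \tag{4}$$

For $(v,z)$ outside a set of Lebesgue measure zero, the growth condition holds at every local minimizer of (4) that satisfies the Kuhn–Tucker condition. Hence (3) holds near each such point, for suitable parameters. The set $\Omega$ may be nonconvex, or even totally disconnected, and $f$ may be discontinuous.

The principal modification is that the subproblem in Step 2 is replaced by its Lagrangian dual. If the problem is prox-regular, as when $\Omega$ is convex and $\nabla f$ is Lipschitz, a minimization subproblem can be retained. In Section 7, we show that for general closed sets, the original subproblem can lose its quadratic estimate on a set of $(v,z)$ of positive measure.

The closest extension of Ref. 1 is due to Diffenderfer and Hager (Ref. 3), who treat polyhedral $\Omega$, again under independence and second-order hypotheses. Related schemes are the linearly constrained Lagrangian method (Ref. 4) and inexact restoration (Ref. 5). Bonnans (Ref. 6) and Izmailov and Kurennoy (Ref. 7) derive fast convergence of Newton-type methods from stability hypotheses on the optimality system. For smooth nonlinear programs, stabilized sequential quadratic programming (SQP) needs only second-order sufficiency (Refs. 8–10). Hang and Sarabi (Ref. 11) extend this to convex piecewise linear-quadratic terms. Those rates concern the primal-dual pair; Wu, Wang, and Hu (Ref. 12) obtain the primal estimate (3) for smooth nonlinear programs by correcting the multiplier. Nurkanović (Ref. 13) keeps complementarity constraints in the SQP subproblem, under a constraint qualification that makes the multiplier unique. De Marchi and Mehlitz (Ref. 14) study local rates of the method of multipliers for fully nonconvex problems, under second-order and error bound assumptions.

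Generic validity of the classical hypotheses was proved for smooth programs by Spingarn and Rockafellar (Ref. 15), and for tame or semialgebraic problems in Refs. 16 and 17. Those arguments rely on Sard's theorem and on smooth or stratified data. We use instead Alexandrov's theorem, which is known to give generic quadratic growth for convex functions (see Ref. 17). We combine it with a Lipschitz parametrization of Minty type, a device used for generic nondegeneracy in Ref. 18. We know of no earlier generic quadratic convergence theorem for arbitrary closed sets and lower semicontinuous costs.

All of our results are local. Minimizers of subproblems are understood to be exact and global over the indicated set, and the cost of computing them depends on $f$ and $\Omega$. The thresholds for the parameters depend on the solution. We do not revisit the Global Step of Ref. 1.

## 2. Constraint Violation

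For a general $\Omega$, the linearized equations may have no solution in $\Omega$. We therefore penalize them, as in the modified Gauss–Newton method of Ref. 19. Given $q>0$ and $w_0\in\Omega$, let

$$w_{i+1}\in\arg\min\{|h(w_i)+\nabla h(w_i)(x-w_i)|+q|x-w_0|^2:\ x\in\Omega\}. \tag{5}$$

A minimizer exists because $\Omega$ is closed. Centering the last term at $w_0$ makes the following bounds independent of $i$.

**Theorem 2.1.** Let $x^*$ be feasible for (1), let $\kappa$ be a Lipschitz constant for $\nabla h$ on a ball centered at $x^*$, and let $q\ge2\kappa$. If $w_0\in\Omega$ is sufficiently close to $x^*$, then

$$|w_i-x^*|\le3|w_0-x^*|,\qquad |h(w_i)|\le13q|w_0-x^*|^2,\qquad i\ge1 .$$

**Proof.** Put $e=|w_0-x^*|$ and assume that $|w_i-x^*|\le3e$, as is true for $i=0$. The cost in (5) at $x=x^*$ is at most $9\kappa e^2/2+qe^2\le4qe^2$. Hence $|w_{i+1}-w_0|\le2e$ and $|w_{i+1}-x^*|\le3e$. Taylor's theorem then gives

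$$|h(w_{i+1})|\le4qe^2+(\kappa/2)(6e)^2\le13qe^2. \qquad\square$$

## 3. Error Estimate for Arbitrary Rigid Constraints

We first describe the subproblem. Given a point $y$, a multiplier estimate $\lambda$, and a target $b\in R^m$ for the value of $h$, put

$$\ell(x)=h(y)+\nabla h(y)(x-y)-b, \tag{6}$$

$$\Phi(x,\nu)=F(x)+\nu^T\ell(x)-\sigma|\nu|^3 . \tag{7}$$

Here $\sigma\ge0$ is fixed, and $F$ is a model of $L_p(\lambda,\cdot)$ to be specified below. Let $\Delta$ be a compact neighborhood of the solution. The *dual form* of the subproblem is

$$\nu_+\in\arg\max_{\nu\in R^m}\ \min_{x\in\Omega\cap\Delta}\Phi(x,\nu),\qquad x_+\in\arg\min_{x\in\Omega\cap\Delta}\Phi(x,\nu_+), \tag{8}$$

and the *primal form* is

$$x_+\in\arg\min_{x\in\Omega\cap\Delta}\ \sup_{\nu\in R^m}\Phi(x,\nu). \tag{9}$$

When $\sigma=0$, (9) minimizes $F$ subject to $\ell(x)=0$. When $\sigma>0$, it minimizes $F+2(27\sigma)^{-1/2}|\ell|^{3/2}$. Restraining the multiplier step is the idea of Refs. 8, 9, and 20, and penalties of order less than two appear in Ref. 21.

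The basic model is

$$F(x)=f(x)+\lambda^Th(x)+p|h(x)-b|^2 . \tag{10}$$

With this model, $\sigma=0$, and $b=h(y)$, (9) is the subproblem of Ref. 1. If $h$ has Lipschitz second derivatives and $h_2$ is its second-order Taylor polynomial at $y$, we may also use

$$F(x)=f(x)+\lambda^Th_2(x)+p|\ell(x)|^2 . \tag{11}$$

Then the subproblem evaluates $h$ and its derivatives at the single point $y$. If $f$ also has Lipschitz second derivatives, it may be replaced by its second-order Taylor polynomial.

**Growth Condition.** Let $x^*$ be feasible, and put $f^*=f(x^*)$. The growth condition holds at $(x^*,\lambda^*)$ if there is a closed set $\Lambda\subset R^m$ containing $\lambda^*$ with the following properties, where $d(\mu)$ is the distance from $\mu$ to $\Lambda$.

(G1) There are $\alpha>0$, $p_0\ge0$, and a closed ball $\Delta_0$ centered at $x^*$ such that

$$L_{p_0}(\mu,x)\ge f^*+\alpha|x-x^*|^2,\qquad \mu\in\Lambda,\quad x\in\Omega\cap\Delta_0 .$$

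(G2) For each $M>0$ and each compact neighborhood $\Delta$ of $x^*$, there is $\gamma>0$ such that, for all $\mu$ near $\lambda^*$,

$$\min\{L(\mu,x)+M|x-x^*|^2:\ x\in\Omega\cap\Delta\}\le f^*-\gamma\, d(\mu)^2 .$$

Growth of the augmented Lagrangian (Refs. 22, 23) and growth of a dual function (Ref. 24) are familiar tools for the method of multipliers. We verify (G1) and (G2) in Sections 5 and 6. From now on, $\kappa$ is a Lipschitz constant for both $h$ and $\nabla h$ on $\Delta_0$.

We call a model *admissible* if $F=L_p(\lambda,\cdot)+R$, where $\nabla R$ is Lipschitz on $\Delta_0$ with constant $\kappa_1$ and

$$|\nabla R(x)|\le\kappa_1\big(|x-x^*|^2+|y-x^*|^2+|b|\big),\qquad x\in\Delta_0. \tag{12}$$

The constant $\kappa_1$ must be independent of $(y,\lambda,b)$ near $(x^*,\lambda^*,0)$.

The model (10) is admissible, since $\nabla R=-2pb^T\nabla h$. So is (11), since the Taylor remainders have gradients $O(|x-y|^2)$ and

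$$\nabla\big(|\ell|^2-|h|^2\big)(x)=2(\ell(x)-h(x))^T\nabla h(y)+2h(x)^T(\nabla h(y)-\nabla h(x)).$$

For the primal form, we need one more notion. Let $\varphi=f$ on $\Omega$ and $\varphi=+\infty$ elsewhere, and put $s^*=-\nabla h(x^*)^T\lambda^*$. We call the problem *prox-regular* at $(x^*,\lambda^*)$ if $\varphi$ is prox-regular at $x^*$ for $s^*$ (Ref. 25, Definition 13.27). That is, there are $\rho\ge0$ and $\delta>0$ such that

$$\varphi(x')\ge\varphi(x)+s^T(x'-x)-(\rho/2)|x'-x|^2$$

whenever $x$ and $x'$ are within $\delta$ of $x^*$, $\varphi(x)<f^*+\delta$, and $s$ is a subgradient of $\varphi$ at $x$ with $|s-s^*|<\delta$. This holds if $\Omega$ is convex and $f+(\rho/2)|\cdot|^2$ is convex on $\Omega$. It also holds if $f$ is $C^2$ and $\Omega$ is a $C^2$ manifold (Ref. 25, Proposition 13.32).

**Theorem 3.1.** Suppose that the growth condition holds and that the model is admissible with $p\ge p_0$. Let $\sigma>0$; if $\Lambda=\{\lambda^*\}$, then $\sigma=0$ is also allowed. For every sufficiently small compact neighborhood $\Delta$ of $x^*$, there is a constant $c$ such that the following hold for all $(y,\lambda,b)$ near $(x^*,\lambda^*,0)$, where

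$$\varepsilon^2=|y-x^*|^2+d(\lambda)^2+|b| .$$

(a) The dual form (8) has a solution, and every solution satisfies

$$|x_+-x^*|+d(\lambda+\nu_+)\le c\varepsilon^2,\qquad|\nu_+|\le c\varepsilon .$$

(b) If the problem is prox-regular at $(x^*,\lambda^*)$, then the primal form (9) has a solution, and every solution satisfies $|x_+-x^*|\le c\varepsilon^2$.

The proof is given in Appendix A (Section 8). Part (a) does not require the subproblem to have a zero duality gap. In part (b) with $\sigma=0$, any $p\ge0$ can be used: adding $p_0|\ell|^2$ to $F$ leaves (9) unchanged and gives an admissible model with penalty $p+p_0$.

A primal-dual rate follows at once.

**Corollary 3.1.** Under the hypotheses of Theorem 3.1, solve (8) with $(y,\lambda,b)=(x_k,\lambda_k,0)$, and set $x_{k+1}=x_+$ and $\lambda_{k+1}=\lambda_k+\nu_+$. If $(x_0,\lambda_0)$ is near $(x^*,\lambda^*)$, then the iterates converge to a point of $\{x^*\}\times\Lambda$, and $e_k=|x_k-x^*|+d(\lambda_k)$ satisfies $e_{k+1}\le ce_k^2$.

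**Proof.** While Theorem 3.1 applies and $ce_k\le1/2$, we have $e_{k+1}\le ce_k^2\le e_k/2$ and $|\lambda_{k+1}-\lambda_k|\le ce_k$. The multipliers therefore travel a total distance of at most $2ce_0$. If the starting point is close enough, the theorem applies for all $k$ by induction. □

## 4. Kuhn–Tucker Iteration

For the primal estimate (3), we compute a multiplier whose error is controlled by the primal error. The least-squares estimate of Ref. 1 uses the normal cone at the current point, which may vary discontinuously when $\Omega$ is not a manifold. We use instead a regularized gap function, in the spirit of Ref. 26. For $y\in\Omega$ and $\ell$ given by (6), let

$$K_b(\mu,y)=f(y)-\min\{f(x)+\mu^T\ell(x)+q|x-y|^2:\ x\in\Omega\cap\Delta\}. \tag{13}$$

This is a finite convex function of $\mu$, and we minimize it over a safeguard set $\Pi$. Define

$$\kappa_2=\kappa(|\lambda^*|+1)/2,\qquad q_0=\max\{2\kappa,\ \kappa_2+2p_0\kappa^2\}.$$

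**Lemma 4.1.** Suppose that the growth condition holds, $q\ge q_0$, and $\Delta\subset\Delta_0$ is a compact neighborhood of $x^*$. Let $\Pi$ be a sufficiently small compact neighborhood of $\lambda^*$; if $\Lambda=\{\lambda^*\}$, then $\Pi=R^m$ is also allowed. For $y\in\Omega$ near $x^*$ and $b$ near $0$, the function $K_b(\cdot,y)$ attains its minimum over $\Pi$, and every minimizer $\lambda$ satisfies

$$d(\lambda)^2\le c\big(|y-x^*|^2+|b|\big).$$

**Proof.** Let $k(\mu)$ denote the minimum in (13), and put $e^2=|y-x^*|^2+|b|$. For $|\mu-\lambda^*|\le1$ and $x\in\Delta$,

$$|\mu^T(\ell(x)-h(x))|\le\kappa_2|x-y|^2+c|b| .$$

By (G1), for $x\in\Omega\cap\Delta$,

$$L(\lambda^*,x)\ge f^*-p_0\kappa^2|x-x^*|^2\ge f^*-2p_0\kappa^2\big(|x-y|^2+e^2\big).$$

Since $q\ge q_0$, these relations give $k(\lambda^*)\ge f^*-ce^2$.

On the other hand, the expression minimized in (13) is at most $L(\mu,x)+2(q+\kappa_2)|x-x^*|^2+ce^2$. By (G2), there is a fixed closed ball around $\lambda^*$ on which

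$$k(\mu)-k(\lambda^*)\le-\gamma\, d(\mu)^2+ce^2 .$$

This proves the lemma when $\Pi$ lies in that ball. If $\Lambda=\{\lambda^*\}$ and $e$ is small, the right side is negative on the boundary of the ball. By concavity, $k$ then attains its maximum over $R^m$, and does so only inside the ball. □

If $\nabla f$ is Lipschitz, the same proof allows $f(x)$ in (13) to be replaced by its linearization at $y$, with a larger $\kappa_2$. An evaluation of $K_b$ is then one projection onto $\Omega\cap\Delta$.

The Kuhn–Tucker iteration starts from $w_0\in\Omega$, fixes $b=h(w_0)$, and repeats the following:

$$\mu_i\in\arg\min\{K_b(\mu,w_i):\ \mu\in\Pi\}, \tag{14a}$$

$$w_{i+1}=x_+,\ \text{ computed from (8) or (9) with } (y,\lambda)=(w_i,\mu_i). \tag{14b}$$

**Theorem 4.1.** Suppose that the hypotheses of Theorem 3.1 and Lemma 4.1 hold. If (9) is used in (14b), suppose also that the problem is prox-regular at $(x^*,\lambda^*)$. Then, for $w_0\in\Omega$ near $x^*$, the iteration (14) is well defined and

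$$|w_i-x^*|\le c\big(|w_0-x^*|^2+|h(w_0)|\big),\qquad i\ge1,$$

with $c$ independent of $i$ and $w_0$.

**Proof.** Put $e^2=|w_0-x^*|^2+|h(w_0)|$ and assume that $|w_i-x^*|\le e$, as is true for $i=0$. The multiplier $\mu_i$ is near $\lambda^*$, either because $\Pi$ is small or by Lemma 4.1 when $\Lambda=\{\lambda^*\}$. Theorem 3.1 and Lemma 4.1 give a fixed constant $c_1$ with

$$|w_{i+1}-x^*|\le c_1\big(|w_i-x^*|^2+|b|\big)\le2c_1e^2 .$$

If $2c_1e\le1$, the induction continues. □

## 5. Combined Iteration

We can now establish (3).

**Theorem 5.1.** Suppose that the growth condition holds at $(x^*,\lambda^*)$. Fix an admissible model with $p\ge p_0$, and fix $q\ge q_0$ and $\sigma>0$. Let $\Delta$, and then $\Pi$, be sufficiently small compact neighborhoods of $x^*$ and $\lambda^*$. If $\Lambda=\{\lambda^*\}$, the choices $\sigma=0$ and $\Pi=R^m$ are also allowed.

Generate $x_{k+1}$ from $x_k$ by any number $I\ge1$ of iterations (5), followed by any number $J\ge1$ of iterations (14) with the dual form (8). Then there are a neighborhood $\Delta_1$ of $x^*$ and a constant $c$ such that, for every $x_0\in\Omega\cap\Delta_1$, the iterates are well defined, converge to $x^*$, and satisfy

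$$|x_{k+1}-x^*|\le c|x_k-x^*|^2,\qquad k\ge0 .$$

Neither $\Delta_1$ nor $c$ depends on $I$, on $J$, or on which solutions of the subproblems are chosen. If the problem is prox-regular at $(x^*,\lambda^*)$, the same holds with the primal form (9).

**Proof.** Let $e=|x_k-x^*|$ be small. By Theorem 2.1, the Constraint Step ends at a point $y\in\Omega$ with $|y-x^*|\le3e$ and $|h(y)|\le13qe^2$. Theorem 4.1 with $w_0=y$ gives $|x_{k+1}-x^*|\le ce^2$. Take $\Delta_1$ to be a ball on which these estimates apply and $ce\le1/2$. □

For sets that are locally unions of polyhedra, second-order sufficiency at one multiplier implies the growth condition, with no constraint qualification.

**Lemma 5.1.** Let $f$ and $h$ be $C^2$ near a feasible point $x^*$. Let $\Omega$ coincide near $x^*$ with $x^*+\Gamma$, where $\Gamma$ is a finite union of polyhedral convex cones. Suppose that $\nabla_xL(\lambda^*,x^*)\xi\ge0$ for all $\xi\in\Gamma$, and that

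$$\xi^T\nabla_x^2L(\lambda^*,x^*)\xi>0$$

for all nonzero $\xi\in\Gamma$ with $\nabla h(x^*)\xi=0$ and $\nabla f(x^*)\xi=0$. Then the growth condition holds at $(x^*,\lambda^*)$.

**Proof.** Let $\xi_1,\dots,\xi_r$ be unit generators of the cones that make up $\Gamma$. Define

$$\Lambda_\infty=\{\mu:\ \nabla_xL(\mu,x^*)\xi_j\ge0\text{ for all } j\},\qquad \Lambda_k=\{\mu\in\Lambda_\infty:\ |\mu-\lambda^*|\le1/k\}.$$

Suppose that (G1) fails for every $\Lambda_k$. Then there are $\mu_k\in\Lambda_k$ and points $x_k=x^*+t_ku_k$, with $t_k\downarrow0$ and unit vectors $u_k\in\Gamma$, such that $L(\mu_k,x_k)+k|h(x_k)|^2<f^*+t_k^2/k$. We may assume that $u_k\to u\in\Gamma$. Taylor expansion gives

$$t_k^{-1}\nabla_xL(\mu_k,x^*)u_k+kt_k^{-2}|h(x_k)|^2+\tfrac12u^T\nabla_x^2L(\lambda^*,x^*)u\le o(1).$$

The first two terms are nonnegative, and hence bounded. It follows that $\nabla h(x^*)u=0$, $\nabla f(x^*)u=0$, and $u^T\nabla_x^2L(\lambda^*,x^*)u\le0$, a contradiction. Thus (G1) holds with $\Lambda=\Lambda_k$ for some $k$.

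For $\mu$ near $\lambda^*$, $d(\mu)$ equals the distance from $\mu$ to $\Lambda_\infty$. If $d(\mu)=0$, the inequality in (G2) holds with $x=x^*$. Otherwise, Hoffman's bound for linear inequalities (Ref. 27) gives an index $j$ with

$$a=-\nabla_xL(\mu,x^*)\xi_j\ge d(\mu)/c .$$

For $x=x^*+t\xi_j$ and small $t>0$,

$$L(\mu,x)+Mt^2\le f^*-at+(M+c)t^2 .$$

Choose $t=a/(2(M+c))$, which tends to zero as $\mu\to\lambda^*$. This proves (G2). □

Lemma 5.1 covers nonlinear programs written with slack variables. It also covers complementarity and cardinality constraints, at points where a single multiplier serves all the branches.

The growth condition is unaffected by a bi-Lipschitz change of the variable $x$. Under the hypotheses of Ref. 1, a $C^2$ chart turns $\Omega$ into a subspace, and the second-order condition of that paper becomes the one in Lemma 5.1. Independence gives $\Lambda=\{\lambda^*\}$, and the problem is prox-regular. Hence Theorem 5.1 applies wherever Corollary 5.1 of Ref. 1 does. Moreover, Theorem 3.1(b) with $\sigma=0$ and $b=h(y)$ contains Theorem 3.1 of Ref. 1.

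## 6. Generic Convergence

We now return to an arbitrary closed $\Omega$ and an arbitrary lower semicontinuous $f$. In this section, the Kuhn–Tucker condition, the growth condition, and the algorithm refer to (4), with cost $f(x)-v^Tx$ and constraint function $h(x)-z$.

**Theorem 6.1.** There is a set $Z\subset R^n\times R^m$ of Lebesgue measure zero with the following property. If $(v,z)\notin Z$ and $x^*$ is a local minimizer of (4) that satisfies the Kuhn–Tucker condition with multiplier $\lambda^*$, then the growth condition holds at $(x^*,\lambda^*)$ with $\Lambda=\{\lambda^*\}$.

The proof, which uses only the local Lipschitz continuity of $h$, is given in Appendix B (Section 9). Together with Theorem 5.1, it yields our main result.

**Corollary 6.1.** Let $\Omega$ be closed, let $f$ be lower semicontinuous, and let $\nabla h$ be locally Lipschitz. For almost every $(v,z)$, the following holds at every local minimizer $x^*$ of (4) that satisfies the Kuhn–Tucker condition.

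Use the model (10), or any admissible model, with $\Pi=R^m$, any $\sigma\ge0$, $p$ and $q$ sufficiently large, and $\Delta$ a sufficiently small compact neighborhood of $x^*$. Then the iteration of Theorem 5.1 with the dual form converges to $x^*$ from every $x_0\in\Omega$ near $x^*$, and

$$|x_{k+1}-x^*|\le c|x_k-x^*|^2,\qquad k\ge0 .$$

If $\Omega$ is convex and $f+\rho|\cdot|^2$ is convex on $\Omega$ for some $\rho$, the same holds with the primal form.

The Kuhn–Tucker hypothesis cannot be removed. Take the model (10), the dual form, $I=J=1$, and $x_0=x^*$. If (3) holds, then $x_1=x^*$. Hence $x^*$ minimizes $L_p(\lambda,x)+\nu_+^T\nabla h(x^*)(x-x^*)$ over $\Omega\cap\Delta$, which implies (2) with multiplier $\lambda+\nu_+$. Thus, for almost every $(v,z)$, the local minimizers at which this iteration achieves (3) for suitable parameters are exactly those that satisfy the Kuhn–Tucker condition.

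## 7. Two Examples

The first example shows that (G2) cannot be omitted from Theorem 3.1, even for a convex cone and a smooth cost.

**Example 7.1.** Let

$$\Omega=\{x\in R^3:\ x_2^2\le x_1x_3,\ x_1\ge0,\ x_3\ge0\},\qquad f(x)=x_1^2+x_3,\qquad h(x)=x_2-x_1^2 .$$

On $\Omega$ near $x^*=0$, we have $f(x)\ge\frac23|x|^2$. So (G1) holds with $\Lambda=\{0\}$ and $p_0=0$.

Take the feasible point $y=(e,e^2,e^3)$, where $e>0$ is small, and let $\lambda=b=p=\sigma=0$. The constraint in (9) is $x_2=2ex_1-e^2$, which forces $x_1>0$. Eliminating $x_2$ and $x_3$ leaves the cost

$$x_1^2+e^4/x_1+4e^2x_1-4e^3 .$$

Its minimizer solves $2x_1^3+4e^2x_1^2=e^4$, so $x_1\sim2^{-1/3}e^{4/3}$. Since $\varepsilon\sim e$, the error is not $O(\varepsilon^2)$.

The second example shows why the subproblem of Ref. 1 was changed.

**Example 7.2.** Let $n=2$, $f=0$, and $h(x)=|x|^2$. Put $\Omega_0=\{x:1\le|x|\le2\}$, and enumerate the open disks $U_1,U_2,\dots$ with rational center and radius. If $U_j\cap\Omega_{j-1}$ has zero area, put $\Omega_j=\Omega_{j-1}$. Otherwise, choose $y_j$ in this set so that $y_j^T(y_i-y_j)\ne0$ for all previously chosen $y_i$; this excludes only finitely many circles. Then obtain $\Omega_j$ from $\Omega_{j-1}$ by deleting the open double cone

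$$\{x:\ |y_j^T(x-y_j)|<\delta_j|x-y_j|\}.$$

Here $\delta_j>0$ is so small that no earlier $y_i$ is deleted and the deleted area is at most $2^{-j}$. The set $\Omega=\bigcap_j\Omega_j$ is compact and has positive area. The line $\nabla h(y_j)(x-y_j)=0$ meets $\Omega$ exactly at $y_j$.

Let $\Omega'$ be the support of Lebesgue measure restricted to $\Omega$. It lies in the closure of the set of the $y_j$. By Fubini's theorem, almost every $x^*\in\Omega$ is a limit of other points of $\Omega'$ on the circle $|x|=|x^*|$.

For such an $x^*$, take $z=|x^*|^2$ and $v=2\tau x^*$ with $\tau>0$. These pairs $(v,z)$ fill a set of positive measure. The Lagrangian of (4) with multiplier $\tau$ is $\tau|x-x^*|^2$ plus a constant, so $x^*$ is a global minimizer and satisfies (2).

There are points $y_j\ne x^*$ arbitrarily close to $x^*$ with $|h(y_j)-z|\le|y_j-x^*|^2$. For $y=y_j$, $\lambda=\tau$, $b=h(y_j)-z$, and $\sigma=0$, the primal form returns $x_+=y_j$. Hence the estimate of Theorem 3.1(b) fails for all of these $(v,z)$. By Theorem 6.1, the estimate of Theorem 3.1(a) holds for almost all of them.

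## 8. Appendix A: Proof of Theorem 3.1

Write $t=|x-x^*|$ and $r=\ell(x^*)$. By Taylor's theorem, for $x\in\Delta_0$,

$$|r|\le c\varepsilon^2,\qquad|\ell(x)-r-h(x)|\le\kappa(\varepsilon t+t^2).$$

Define $\beta(\nu)=\nu^Tr-\sigma|\nu|^3$ and $G(x,\nu)=\Phi(x,\nu)-\Phi(x^*,\nu)$. Then

$$\Phi(x,\nu)=F(x^*)+\beta(\nu)+G(x,\nu),$$

$$G(x,\nu)=L_p(\lambda+\nu,x)-f^*+R(x)-R(x^*)+\nu^T(\ell(x)-r-h(x)).$$

Let $\Delta\subset\Delta_0$ be so small that $\kappa_1t\le\alpha/8$ on $\Delta$, and let $\eta\in(0,1]$ satisfy $\kappa\eta\le\alpha/8$. For $x\in\Omega\cap\Delta$ and $|\nu|\le\eta$, (12) and Young's inequality give

$$\begin{aligned}|G(x,\nu)-L_p(\lambda+\nu,x)+f^*|&\le(\kappa_1t+\kappa|\nu|)t^2+(\kappa_1\varepsilon^2+\kappa\varepsilon|\nu|)t\\&\le(\alpha/2)t^2+c\varepsilon^2(\varepsilon+|\nu|)^2 .\end{aligned} \tag{15}$$

Applying (G1) at a point of $\Lambda$ nearest to $\mu$ gives $L_p(\mu,x)\ge f^*+\alpha t^2-\kappa\, d(\mu)t$. Hence

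$$G(x,\nu)\ge(\alpha/4)t^2-c\,d(\lambda+\nu)^2-c\varepsilon^2(\varepsilon+|\nu|)^2 . \tag{16}$$

Fix $N\ge0$. We will take $N=0$ for part (a) and a large $N$ for part (b); constants below may depend on $N$. Define the finite concave functions

$$g(\nu)=\min\{G(x,\nu)+Nt^2:\ x\in\Omega\cap\Delta\},\qquad D(\nu)=g(\nu)+\beta(\nu).$$

The choice $x=x^*$ shows that $g\le0$ everywhere. Now use (15) and (G2) with $M=N+p\kappa^2+\alpha/2$. After reducing $\eta$, we obtain

$$g(\nu)\le-\gamma\, d(\lambda+\nu)^2+c\varepsilon^2(\varepsilon+|\nu|)^2,\qquad |\nu|\le\eta,\quad|\lambda-\lambda^*|\le\eta. \tag{17}$$

**Size of the multiplier step.** We claim that, for small $\varepsilon$, $D$ has a maximizer, and that every maximizer $\bar\nu$ satisfies

$$|\bar\nu|\le c\varepsilon. \tag{18}$$

Choose $\nu_0$ with $\lambda+\nu_0\in\Lambda$ and $|\nu_0|=d(\lambda)\le\varepsilon$. By (16), $g(\nu_0)\ge-c\varepsilon^4$.

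If $\sigma>0$, then $D(\nu_0)\ge-c\varepsilon^3$, while $D(\nu)\le c\varepsilon^2|\nu|-\sigma|\nu|^3$ for all $\nu$. The claim follows.

If $\sigma=0$ and $\Lambda=\{\lambda^*\}$, then $d(\lambda+\nu)=|\nu-\nu_0|$. For $|\nu-\nu_0|\le\eta/2$ and small $\varepsilon$, (17) and the bound on $r$ give

$$D(\nu)-D(\nu_0)\le-(\gamma/2)|\nu-\nu_0|^2+c\varepsilon^4 .$$

This is negative when $|\nu-\nu_0|=\eta/2$. By concavity, maximizers exist and all lie inside this sphere. They therefore satisfy $|\bar\nu-\nu_0|\le c\varepsilon^2$, which gives (18).

**Accuracy of the new multiplier.** Put $\bar d=d(\lambda+\bar\nu)$, and choose $\hat\nu$ with $\lambda+\hat\nu\in\Lambda$ and $|\hat\nu-\bar\nu|=\bar d$. By (18), $|\hat\nu|\le c\varepsilon$. On a ball of radius $O(\varepsilon)$ about the origin, $\beta$ has Lipschitz constant $O(\varepsilon^2)$. Applying (16) at $\hat\nu$ and (17) at $\bar\nu$, we find that

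$$\beta(\hat\nu)-c\varepsilon^4\le D(\hat\nu)\le D(\bar\nu)\le\beta(\hat\nu)+c\varepsilon^2\bar d-\gamma\bar d^{\,2}+c\varepsilon^4 .$$

Consequently,

$$d(\lambda+\bar\nu)\le c\varepsilon^2,\qquad D(\bar\nu)\le\beta(\hat\nu)+c\varepsilon^4. \tag{19}$$

Let $\bar x$ attain the minimum that defines $g(\bar\nu)$. Then $G(\bar x,\bar\nu)\le0$, so (16), (18), and (19) give

$$|\bar x-x^*|\le c\varepsilon^2. \tag{20}$$

For $N=0$, the pairs $(\bar x,\bar\nu)$ are exactly the solutions of (8). This proves (a).

**The primal form.** Write $G(\cdot,\bar\nu)=f+H$, where

$$\nabla H(x)=(\lambda+2ph(x))^T\nabla h(x)+\nabla R(x)+\bar\nu^T\nabla h(y).$$

This gradient has a Lipschitz constant $\kappa_3$ on $\Delta_0$ that is independent of $N$ and of $(y,\lambda,b)$. Fix $N$ with $2N>\kappa_3+\rho$.

We show that $\bar x$ is then unique. By (20), $\bar x$ is interior to $\Delta$, so

$$s=-\nabla H(\bar x)^T-2N(\bar x-x^*)$$

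is a subgradient of $\varphi$ at $\bar x$. As $(y,\lambda,b)\to(x^*,\lambda^*,0)$, we have $\bar x\to x^*$ and $s\to s^*$, uniformly over the choices of $\bar x$. Also, $G(\bar x,\bar\nu)\le0=G(x^*,\bar\nu)$ gives $f(\bar x)\le f^*+c|\bar x-x^*|$. Thus the prox-regularity inequality applies at $\bar x$. If $\bar x'$ is another minimizer, with subgradient $s'$, then

$$-\rho|\bar x-\bar x'|^2\le(s-s')^T(\bar x-\bar x')\le(\kappa_3-2N)|\bar x-\bar x'|^2,$$

and so $\bar x'=\bar x$.

Let $x_\nu$ attain the minimum that defines $g(\nu)$. Compactness, lower semicontinuity, and the uniqueness of $\bar x$ imply that $x_\nu\to\bar x$ as $\nu\to\bar\nu$. Since

$$(\nu-\bar\nu)^T(\ell(x_\nu)-r)\le g(\nu)-g(\bar\nu)\le(\nu-\bar\nu)^T(\ell(\bar x)-r),$$

the function $g$ is differentiable at $\bar\nu$, and $\nabla_\nu\Phi(\bar x,\bar\nu)=\nabla D(\bar\nu)=0$. By concavity, $\bar\nu$ maximizes $\Phi(\bar x,\cdot)$. With $P(x)=\sup_\nu\Phi(x,\nu)$, (19) yields

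$$P(\bar x)=\Phi(\bar x,\bar\nu)\le F(x^*)+D(\bar\nu)\le F(x^*)+\beta(\hat\nu)+c\varepsilon^4 .$$

The function $P$ is lower semicontinuous on the compact set $\Omega\cap\Delta$ and finite at $\bar x$, so (9) has a solution. Any solution satisfies $\Phi(x_+,\hat\nu)\le P(x_+)\le P(\bar x)$, and therefore $G(x_+,\hat\nu)\le c\varepsilon^4$. Since $d(\lambda+\hat\nu)=0$, (16) gives $|x_+-x^*|\le c\varepsilon^2$. □

## 9. Appendix B: Proof of Theorem 6.1

We use two classical facts.

(A) *Alexandrov's theorem* (Ref. 25, Theorems 13.2 and 13.51). Let $\psi$ be a finite convex function on $R^k$. At almost every $a$, $\psi$ is differentiable and there is a symmetric positive semidefinite matrix $Q$ with

$$\psi(a+\zeta)=\psi(a)+\nabla\psi(a)\zeta+\tfrac12\zeta^TQ\zeta+o(|\zeta|^2),$$

$$\sup\{|s-\nabla\psi(a)^T-Q\zeta|:\ s\in\partial\psi(a+\zeta)\}=o(|\zeta|).$$

(B) *Rademacher's theorem and the area formula* (Ref. 28, Chapter 3). A Lipschitz map from a subset of $R^k$ to $R^k$ has a Lipschitz extension to $R^k$. The extension is differentiable almost everywhere and maps null sets to null sets. It also maps the set where its derivative is singular to a null set.

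**A Lipschitz parametrization.** Fix a positive integer $M$ and a closed ball $B$ with rational center and radius such that $X=\Omega\cap B$ is nonempty. Let $\kappa$ be a Lipschitz constant for $h$ on $B$. For $a=(u,\lambda)\in R^n\times R^m$, define

$$\theta(a,x)=u^Tx-\lambda^Th(x)-f(x)-(M/2)|x|^2,\qquad\psi(a)=\max_{x\in X}\theta(a,x).$$

The function $\psi$ is finite and convex. Let $E_0$ be the set of $a$ for which some point $x(a)\in X$, necessarily unique, satisfies

$$\theta(a,x)\le\theta(a,x(a))-\tfrac12|x-x(a)|^2,\qquad x\in X. \tag{21}$$

For such $a$, we have $(x(a),-h(x(a)))\in\partial\psi(a)$. Add the inequalities (21) for two points $a,a'\in E_0$, and write $x=x(a)$ and $x'=x(a')$. This gives

$$|x-x'|^2\le(u-u')^T(x-x')-(\lambda-\lambda')^T(h(x)-h(x'))\le(1+\kappa)|a-a'|\,|x-x'| .$$

Thus $x(\cdot)$ is Lipschitz on $E_0$. Since $\theta$ is upper semicontinuous, passing to the limit in (21) shows that $E_0$ is closed. The map

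$$T(a)=\big(u-Mx(a),\ h(x(a))\big)$$

is also Lipschitz on $E_0$.

Let $E$ be the set of $a\in E_0$ for which $x(a)$ minimizes $f(x)-v^Tx$ over $\{x\in X:h(x)=z\}$, where $(v,z)=T(a)$. The optimal value of this problem is lower semicontinuous in $(v,z)$, and $f(x(a))$ is lower semicontinuous in $a$. Hence $E$ is a Borel set.

Suppose that (A) holds at $a\in E$, and partition $Q$ into blocks according to $(u,\lambda)$. Then, as $a'\to a$ within $E$,

$$x(a')-x(a)=[Q_{11}\ \ Q_{12}](a'-a)+o(|a'-a|), \tag{22}$$

$$T(a')-T(a)=A(a'-a)+o(|a'-a|),\qquad A=\begin{bmatrix}I_n-MQ_{11}&-MQ_{12}\\-Q_{21}&-Q_{22}\end{bmatrix}. \tag{23}$$

Call $a\in E$ *regular* if (A) holds at $a$ and $A$ is nonsingular.

**The exceptional set.** Extend $T$ to a Lipschitz map on $R^{n+m}$. Almost every $a\in E$ is a density point of $E$ at which (A) holds and the extension is differentiable. At such a point, the derivative must equal $A$. By (B), the image under $T$ of the nonregular points of $E$ is a null set.

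For each positive integer $j$, let $E_j$ be the set of $a\in E$ such that

$$|a'-a|\le j|T(a')-T(a)|,\qquad\text{for all } a'\in E\text{ with }|a'-a|<1/j .$$

Each $E_j$ is relatively closed in $E$. By (23), every regular point lies in some $E_j$. Divide each $E_j$ into countably many Borel pieces $W$ of diameter less than $1/j$. On each piece, $T$ is bi-Lipschitz, so $T(W)$ is a Borel set. By the Lebesgue density theorem and Fubini's theorem, almost every $(v,z)\in T(W)$ has the property that

$$v\text{ is a density point of }\{v'\in R^n:\ (v',z)\in T(W)\}. \tag{24}$$

Let $Z$ consist of the images of the nonregular points and of the points of each $T(W)$ at which (24) fails, for all $B$, $M$, $j$, and $W$. It is a countable union of null sets.

**Expansion at a minimizer.** Let $(v,z)\notin Z$, and let $x^*$ be a local minimizer of (4) that satisfies the Kuhn–Tucker condition with multiplier $\lambda^*$ and constant $M_0$. Write $\xi=x-x^*$ and

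$$\mathcal L(\mu,x)=f(x)-f(x^*)-v^T\xi+\mu^T(h(x)-z).$$

Choose a rational ball $B$ with $x^*$ in its interior, so small that $x^*$ is a global minimizer of (4) on $B$ and $\mathcal L(\lambda^*,x)\ge-M_0|\xi|^2$ on $X$. Let $M\ge2M_0+1$ be any integer, and put $a=(v+Mx^*,\lambda^*)$. For any $\zeta=(w,\nu)$, direct calculation gives

$$\theta(a+\zeta,x)-\theta(a+\zeta,x^*)=w^T\xi-\mathcal L(\lambda^*+\nu,x)-(M/2)|\xi|^2 .$$

Taking $\zeta=0$ shows that $a\in E$, $x(a)=x^*$, and $T(a)=(v,z)$. Since $(v,z)\notin Z$, the point $a$ is regular, and it lies in a piece $W$ for which (24) holds. Moreover,

$$\theta(a+\zeta,x^*)=\psi(a)+w^Tx^*-\nu^Tz=\psi(a)+\nabla\psi(a)\zeta .$$

Hence (A) becomes

$$\max_{x\in X}\big\{w^T\xi-\mathcal L(\lambda^*+\nu,x)-(M/2)|\xi|^2\big\}=\tfrac12\zeta^TQ\zeta+o(|\zeta|^2). \tag{25}$$

**Proof of (G2).** If $Q_{22}\nu=0$, then $Q_{12}\nu=0$, because $Q$ is positive semidefinite. Then $A(0,\nu)=0$, and so $\nu=0$. Hence $Q_{22}$ is positive definite. By (25) with $w=0$, there is $\gamma>0$ such that, for small $\nu$,

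$$\min_{x\in X}\big\{\mathcal L(\lambda^*+\nu,x)+(M/2)|\xi|^2\big\}\le-\gamma|\nu|^2 .$$

The expression in braces is at least $|\xi|^2/2-\kappa|\nu||\xi|$. Its minimizers therefore satisfy $|\xi|\le2\kappa|\nu|$, and they lie in any prescribed neighborhood of $x^*$ once $\nu$ is small. Since $M$ may be arbitrarily large, (G2) holds with $\Lambda=\{\lambda^*\}$.

**Proof of (G1).** Fix one integer $M\ge2M_0+1$, and define

$$S=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21},\qquad\nu(w)=-Q_{22}^{-1}Q_{21}w .$$

The matrix $S$ is symmetric and positive semidefinite, and

$$Q\,(w,\nu(w))=(Sw,0),\qquad A\,(w,\nu(w))=(w-MSw,0). \tag{26}$$

Let $s\ge0$ be the largest eigenvalue of $S$, with unit eigenvector $\bar w$. We claim that $Ms<1$.

Since $A$ is nonsingular, (26) shows that $Ms\ne1$. By (24), there are $t_i\downarrow0$ and $a_i\in W$ with

$$T(a_i)=(v_i,z),\qquad(v_i-v)/t_i\to(1-Ms)\bar w .$$

Since $T$ is bi-Lipschitz on $W$, we have $|a_i-a|=O(t_i)$. By (23) and (26), $(a_i-a)/t_i\to(\bar w,\nu(\bar w))$. By (22) and (26), $(x(a_i)-x^*)/t_i\to s\bar w$.

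The points $x(a_i)$ and $x^*$ minimize $f(x)-v_i^Tx$ and $f(x)-v^Tx$, respectively, over the same set $\{x\in X:h(x)=z\}$. Adding the two optimality inequalities gives

$$(v_i-v)^T(x(a_i)-x^*)\ge0 .$$

Divide by $t_i^2$ and pass to the limit to obtain $s(1-Ms)\ge0$. This proves the claim.

Finally, for $x\in\Omega$ near $x^*$, apply (25) with $w=M\xi$ and $\nu=\nu(w)$. By (26), $\zeta^TQ\zeta=w^TSw\le M^2s|\xi|^2$. Therefore

$$\mathcal L(\lambda^*,x)+\nu^T(h(x)-z)\ge(M/2)(1-Ms)|\xi|^2-o(|\xi|^2).$$

Put $\alpha=M(1-Ms)/4>0$. Since $|\nu|\le c|\xi|$, Young's inequality gives a constant $p_0$ with

$$\nu^T(h(x)-z)\le(\alpha/2)|\xi|^2+p_0|h(x)-z|^2 .$$

It follows that $\mathcal L(\lambda^*,x)+p_0|h(x)-z|^2\ge\alpha|\xi|^2$ for all $x\in\Omega$ near $x^*$. This is (G1). □

## References

1. HAGER, W. W., *Analysis and Implementation of a Dual Algorithm for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 79, pp. 427–462, 1993.
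2. HAGER, W. W., *Dual Techniques for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 55, pp. 37–71, 1987.
3. DIFFENDERFER, J., and HAGER, W. W., *NPASA: An Algorithm for Nonlinear Programming – Local Convergence*, arXiv:2107.07478, 2021.
4. ROBINSON, S. M., *A Quadratically-Convergent Algorithm for General Nonlinear Programming Problems*, Mathematical Programming, Vol. 3, pp. 145–156, 1972.
5. BIRGIN, E. G., and MARTÍNEZ, J. M., *Local Convergence of an Inexact-Restoration Method and Numerical Experiments*, Journal of Optimization Theory and Applications, Vol. 127, pp. 229–247, 2005.
6. BONNANS, J. F., *Local Analysis of Newton-Type Methods for Variational Inequalities and Nonlinear Programming*, Applied Mathematics and Optimization, Vol. 29, pp. 161–186, 1994.
7. IZMAILOV, A. F., and KURENNOY, A. S., *Abstract Newtonian Frameworks and Their Applications*, SIAM Journal on Optimization, Vol. 23, pp. 2369–2396, 2013.
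8. WRIGHT, S. J., *Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution*, Computational Optimization and Applications, Vol. 11, pp. 253–275, 1998.
9. HAGER, W. W., *Stabilized Sequential Quadratic Programming*, Computational Optimization and Applications, Vol. 12, pp. 253–273, 1999.
10. FERNÁNDEZ, D., and SOLODOV, M., *Stabilized Sequential Quadratic Programming for Optimization and a Stabilized Newton-Type Method for Variational Problems*, Mathematical Programming, Vol. 125, pp. 47–73, 2010.
11. HANG, N. T. V., and SARABI, E., *Stabilized SQP Method for Convex Piecewise Linear-Quadratic Composite Optimization Problems*, arXiv:2610.13741, 2026.
12. WU, Y., WANG, Y., and HU, Y., *On Primal Superlinear Convergence of Stabilized Sequential Quadratic Programming*, arXiv:2611.36313, 2026.
13. NURKANOVIĆ, A., *Local Convergence Results for Sequential Quadratic Programming with Complementarity Constraints*, arXiv:2604.18192, 2026.
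14. DE MARCHI, A., and MEHLITZ, P., *Local Properties and Augmented Lagrangians in Fully Nonconvex Composite Optimization*, arXiv:2309.01980, 2023.
15. SPINGARN, J. E., and ROCKAFELLAR, R. T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.
16. BOLTE, J., DANIILIDIS, A., and LEWIS, A. S., *Generic Identifiability and Second-Order Sufficiency in Tame Convex Optimization*, arXiv:0901.3117, 2009.
17. DRUSVYATSKIY, D., IOFFE, A. D., and LEWIS, A. S., *Generic Minimizing Behavior in Semialgebraic Optimization*, SIAM Journal on Optimization, Vol. 26, pp. 513–534, 2016.
18. DRUSVYATSKIY, D., and LEWIS, A. S., *Generic Nondegeneracy in Convex Optimization*, arXiv:1005.1082, 2010.
19. NESTEROV, Y., *Modified Gauss–Newton Scheme with Worst Case Guarantees for Global Performance*, Optimization Methods and Software, Vol. 22, pp. 469–483, 2007.
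20. FRIEDLANDER, M. P., and SAUNDERS, M. A., *A Globally Convergent Linearly Constrained Lagrangian Method for Nonlinear Optimization*, SIAM Journal on Optimization, Vol. 15, pp. 863–897, 2005.
21. KORT, B. W., and BERTSEKAS, D. P., *Combined Primal-Dual and Penalty Methods for Convex Programming*, SIAM Journal on Control and Optimization, Vol. 14, pp. 268–294, 1976.
22. ROCKAFELLAR, R. T., *Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming*, SIAM Journal on Control, Vol. 12, pp. 268–285, 1974.
23. HANG, N. T. V., and SARABI, E., *Convergence of Augmented Lagrangian Methods for Composite Optimization Problems*, arXiv:2307.15627, 2023.
24. CUI, Y., SUN, D., and TOH, K. C., *On the R-Superlinear Convergence of the KKT Residues Generated by the Augmented Lagrangian Method for Convex Composite Conic Programming*, arXiv:1706.08800, 2017.
25. ROCKAFELLAR, R. T., and WETS, R. J. B., *Variational Analysis*, Springer-Verlag, Berlin, Germany, 1998.
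26. FUKUSHIMA, M., *Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems*, Mathematical Programming, Vol. 53, pp. 99–110, 1992.
27. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
28. EVANS, L. C., and GARIEPY, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, Florida, 1992.
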